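\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\O{\mathcal{O}}
\def\tO{\tilde{\mathcal{O}}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\P{\mathcal{P}}

\title{\textbf{Soft Switching at the Silver Rate:\\ Stiff Dynamics and Step Size Schedules}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Soft Switching Gradient Method (SSGM) of Upadhyay, Moon, and Hashemi treats a functional constraint by moving along a blend of the objective and constraint gradients. It uses no projection, no dual variable, and no momentum. Its known complexity on smooth convex problems is $\O(\epsilon^{-2})$, and the lack of a gain from smoothness has been attributed to the skew-symmetric part of the switching dynamics. We ask how fast this same iteration can be when its step sizes may vary but are fixed in advance. For one smooth constraint, when neither gradient vanishes at the solution, we show that the last iterate is an $\epsilon$-solution after $\O(\epsilon^{-p})$ iterations for every $p>\log_{1+\sqrt2}2\approx0.7864$. This is the exponent of unconstrained gradient descent with silver step sizes, and recent lower bounds for gradient descent imply that it is optimal. The proof shows that a short block of explicit steps obeys the basic inequality of one implicit, or optimistic, step, and that such blocks can be joined by long steps whose effective length is not known exactly. Smoothness of the constraint is essential: if four affine constraints are merged into their maximum, every choice of step sizes and switching weights needs $\Omega(\epsilon^{-2})$ iterations.
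\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f,g:\R^d\to\R$ be convex. We study the problem
\begin{equation}\label{eq:P}\tag{P}
w^\ast\in\arg\min\{f(w)\;:\;g(w)\le0\},\qquad f^\ast:=f(w^\ast),
\end{equation}
with the usual notion of accuracy.

\begin{definition}
A point $w$ is an $\epsilon$-solution of \eqref{eq:P} if $f(w)-f^\ast\le\epsilon$ and $g(w)\le\epsilon$.
\end{definition}

The Switching Gradient Method (SGM) \cite{polyak} steps along $-\nabla g$ when the constraint is violated by more than a tolerance $\tau$, and along $-\nabla f$ otherwise. Upadhyay, Moon, and Hashemi \cite{umh} replaced this binary choice by a trimmed hinge. Their Soft Switching Gradient Method is
\begin{equation}\label{eq:SSGM}\tag{SSGM}
\begin{aligned}
w_{t+1}&=w_t-\eta_tF(w_t),\qquad F(w)=\sigma(w)\nabla g(w)+(1-\sigma(w))\nabla f(w),\\
\sigma(w)&=\mathrm{Proj}_{[0,1]}\big(1+\beta(g(w)-\tau)\big),
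\end{aligned}
\end{equation}
with $\beta=2/\tau$. They proved that, with a constant step size, a weighted average of the iterates is an $\epsilon$-solution after $\O(\epsilon^{-2})$ iterations. Their bound has this order whether or not $f$ and $g$ are smooth. They also showed that the Jacobian of $F$ has a skew-symmetric part. On this basis they argued that forward Euler steps are ill suited to switching dynamics, and they turned to implicit, or \emph{optimistic}, steps, for which they obtained $\O(\epsilon^{-1})$ provided that the implicit equation can be solved.

\subsection{Contribution}
For Gradient Descent (GD), a constant step size is not the best choice. The silver schedule \cite{ap} lowers the complexity on smooth convex functions from $\O(\epsilon^{-1})$ to $\O(\epsilon^{-p^\ast})$, where
\[
\rho:=1+\sqrt2,\qquad p^\ast:=\log_\rho2\approx0.7864 .
\]
That analysis needs a gradient field with a moderate Lipschitz constant. The field $F$ is not a gradient, and its Lipschitz constant is of order $\beta\ge1/\epsilon$. This leads to our first question.
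\begin{center}
\it Q1: How fast is SSGM under the best predetermined step sizes?
\end{center}
We determine the exponent. Suppose that $f$ and $g$ are smooth and that their gradients at $w^\ast$ are nonzero. For every $p>p^\ast$, Theorem~\ref{thm:main} gives a schedule of length $\O(\epsilon^{-p})$ whose last iterate is an $\epsilon$-solution. Theorem~\ref{thm:lower} shows that no $p<p^\ast$ is possible. Thus the explicit method improves on both bounds of \cite{umh} for this class, and the constraint costs nothing in the exponent.

The usual way to apply a switching method to several constraints, also suggested in \cite{umh}, is to take $g=\max_ig_i$.
\begin{center}
\it Q2: Does the gain survive when smooth constraints are merged by a maximum?
\end{center}
It does not. Theorem~\ref{thm:max} gives a linear program with three variables and four constraints on which $\Omega(\epsilon^{-2})$ iterations are needed, even if the step sizes and switching weights are chosen with full knowledge of the problem.

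\subsection{Related Work}
Switching methods have been extended to mirror descent \cite{bayandina}, to stochastic constraints \cite{lanzhou}, and to weakly convex problems \cite{huanglin}. The closest work is \cite{umh}, from which we take the algorithm.

Other methods for smooth instances of \eqref{eq:P} keep additional state or solve subproblems. Single-loop primal-dual methods need $\O(\epsilon^{-1})$ iterations \cite{boob}. Methods with momentum and inner problems need $\O(\epsilon^{-1/2})$ gradient evaluations, in some cases up to logarithmic factors \cite{xu,zhanglan,denglanlin}. We do not improve on the latter bounds. Our subject is what can be done by an iteration that stores only its current point.

The silver rate for GD is due to Altschuler and Parrilo \cite{ap}. Its exponent was recently shown to be optimal among predetermined schedules \cite{yeliu,jeonghong}. The rate extends to projected and proximal GD \cite{bok}, given exact projections or proximal maps, and to certain Riemannian problems \cite{park}. Zhang and Jiang \cite{zhangjiang} and Grimmer, Shu, and Wang \cite{gsw} build schedules by joining two blocks with one long step. Proposition~\ref{prop:join} is a variant of their joining rule. It uses no smoothness, allows a whole interval of joining steps, and does not require the blocks to consist of gradient steps. We need all three features.

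Alternating short damping steps with long steps is a known device for stiff equations \cite{gear} and for objectives with separated curvature scales \cite{kelner}. We also borrow three standard tools: geometrically decreasing steps at a kink \cite{goffin}, the use of a gradient from a nearby point as an inexact oracle \cite{dgn}, and the use of an earlier iterate as a comparator \cite{shamirzhang}.

\subsection{Organization}
Section~\ref{sec:background} defines the problem class. Section~\ref{sec:field} rewrites $F$ as a rescaled gradient, and Section~\ref{sec:join} states the joining rule. Section~\ref{sec:silver} presents the schedule and answers Q1. Section~\ref{sec:max} answers Q2, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:background}
A function $h$ is $M$-smooth if $\nabla h$ is $M$-Lipschitz. Write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. If $h$ is convex and $M$-smooth on $\R^d$, then \cite[Theorem 2.1.5]{nesterov}
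\begin{equation}\label{eq:smooth}
\frac1{2M}\|\nabla h(x)-\nabla h(y)\|^2\le D_h(x,y)\le\frac M2\|x-y\|^2 .
\end{equation}
Since we are after the exponent of $\epsilon$, we collect all problem constants into one.

\begin{definition}
For $M\ge2$, the class $\P(M)$ consists of the instances $(f,g,w_1)$, in any dimension, such that $f$ and $g$ are convex and $M$-smooth and \eqref{eq:P} has a solution $w^\ast$ with
\[
\|w_1-w^\ast\|\le M,\qquad \frac1M\le\|\nabla f(w^\ast)\|\le M,\qquad\frac1M\le\|\nabla g(w^\ast)\|\le M .
\]
\end{definition}

A solvable smooth convex instance lies in some $\P(M)$ exactly when the constraint changes the optimal value and Slater's condition holds. Equivalently, both $f(w^\ast)-\inf f$ and $g(w^\ast)-\inf g$ are positive. The larger of these two gaps is the quantity $\Delta_{\max}$ responsible for the $\epsilon^{-2}$ term in \cite[Theorem 4]{umh}. We assume no strong convexity or growth condition.

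A \emph{block} is a finite list of step sizes, and its \emph{length} is their sum.

\section{The Soft Switching Field as a Rescaled Gradient}\label{sec:field}
Let $\beta=2/\tau$. The weight on the objective is then
\[
\nu(w):=1-\sigma(w)=\mathrm{Proj}_{[0,1]}\big(2-2g(w)/\tau\big),
\]
which is positive exactly on the open convex set $\Omega=\{w:g(w)<\tau\}$.

\begin{proposition}\label{prop:field}
The function $\Phi=f+\frac\tau2(\nu-1-\ln\nu)$ is convex and differentiable on $\Omega$, and
\[
F=\nu\nabla\Phi\ \text{ on }\Omega,\qquad\Phi\ge f,\qquad\Phi(w^\ast)=f^\ast .
\]
\end{proposition}
\begin{proof}
We have $\Phi=f+\psi\circ g$, where $\psi=0$ on $(-\infty,\tau/2]$ and $\psi'(s)=(2-2s/\tau)^{-1}-1$ on $[\tau/2,\tau)$. The derivative $\psi'$ is continuous, nonnegative, and nondecreasing. Hence $\psi\circ g$ is convex and nonnegative, and $\nabla\Phi=\nabla f+(1/\nu-1)\nabla g=F/\nu$. Finally, $g(w^\ast)\le0$.
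\end{proof}

The skew-symmetric part of the Jacobian of $F$ therefore comes only from the scalar factor $\nu$, which changes the speed of the flow $\dot w=-F(w)$ but not its orbits. The obstacle to long steps is stiffness: in the layer $\tau/2<g<\tau$, the function $\Phi$ has curvature of order $1/\tau$ along $\nabla g$.

A step of size $\eta$ from $x\in\Omega$ leads to $v=x-\alpha\nabla\Phi(x)$ with $\alpha=\eta\nu(x)$. By convexity,
\begin{equation}\label{eq:step}
\|v-z\|^2\le\|x-z\|^2-2\alpha(\Phi(x)-\Phi(z))+\alpha^2\|\nabla\Phi(x)\|^2\qquad\forall z\in\Omega .
\end{equation}
Note that $\alpha$ depends on the iterate, and that $v$ may lie outside $\Omega$.

\section{Optimistic Steps from Explicit Steps}\label{sec:join}
\begin{definition}
Let $u\in\R^d$, $w\in\Omega$, and $A,E\ge0$. The move $u\to w$ is \emph{optimistic with weight $A$ and error $E$} if
\begin{equation}\label{eq:opt}
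\|w-z\|^2+2A(\Phi(w)-\Phi(z))+A^2\|\nabla\Phi(w)\|^2\le\|u-z\|^2+E\qquad\forall z\in\Omega .
\end{equation}
\end{definition}

The name refers to the implicit step $w=u-\eta F(w)$ of \cite{umh}. If that step ends in $\Omega$, then $u=w+A\nabla\Phi(w)$ with $A=\eta\nu(w)$, and expanding $\|u-z\|^2$ gives \eqref{eq:opt} with $E=0$. Taking $z=w^\ast$ in \eqref{eq:opt} gives $f(w)-f^\ast\le(\|u-w^\ast\|^2+E)/(2A)$. Our aim is thus to collect a large weight in few explicit steps.

\begin{proposition}\label{prop:join}
Let $u\to x$ be optimistic with weight $A_1$ and error $E_1$. Let $v=x-\alpha\nabla\Phi(x)$ with $\alpha\ge0$, and let $v\to w$ be optimistic with weight $A_2>0$ and error $E_2$. Put $A=A_1+\alpha+A_2$. If
\begin{equation}\label{eq:cond}
\alpha A\le A_1A_2,
\end{equation}
then $u\to w$ is optimistic with weight $A$ and error $E_1+(A/A_2)^2E_2$.
\end{proposition}

Condition \eqref{eq:cond} holds whenever $0\le\alpha\le(\sqrt2-1)\min\{A_1,A_2\}$. Doubling the number of steps can therefore multiply the weight by up to $\rho$. Because \eqref{eq:cond} is an inequality, we do not need to know $\nu(x)$ exactly. We call $E/A^2$ the \emph{relative error} of a move. The relative error of the joined move is $E_1/A^2+E_2/A_2^2$, so relative errors at most add up.

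\section{SSGM at the Silver Rate}\label{sec:silver}
\subsection{Convergence of the Last Iterate}
\begin{theorem}\label{thm:main}
Let $M\ge2$ and $p>p^\ast$. There is a constant $C(M,p)$ with the following property. For every $\epsilon\in(0,1]$ there are a tolerance $\tau\in(0,\epsilon]$ and positive step sizes $\eta_1,\dots,\eta_T$, depending only on $(M,p,\epsilon)$, with
\[
T\le C(M,p)\,\epsilon^{-p},
\]
such that on every instance in $\P(M)$ the last iterate $w_{T+1}$ of \eqref{eq:SSGM} with $\beta=2/\tau$ is an $\epsilon$-solution.
\end{theorem}

The parameters $\tau$ and $\beta$ stay fixed during the run. The tolerance is a fixed power of $\epsilon$ and is much smaller than $\epsilon$. It enters the iteration count only through $\log(1/\tau)$.

\subsection{The Schedule}\label{sec:schedule}
Choose $\theta\in(2,\rho)$ and $\kappa\in(0,\frac1{20}]$ with $3\kappa+\log_\theta2<p$, and an integer $q$ with $\kappa(3/2)^q\ge10$. Define
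\[
a=a_q=\epsilon^\kappa,\qquad a_{j-1}=a_j^{3/2}\quad(1\le j\le q),\qquad\tau=a_0^3 .
\]
Then $a_0\le\epsilon^{10}$. The constants $C_0\ge1$ and $N$ below depend only on $M$ and are fixed in Lemma~\ref{lem:normal}.

\paragraph{Return blocks.} Let $I_0=\lceil\log_2(a_0/(C_0\tau))\rceil$. The block $R_0$ takes $N$ steps of size $s/C_0$ for each of
\[
s=2^{I_0-1}C_0\tau,\ \dots,\ 2C_0\tau,\ C_0\tau,
\]
and then $\lceil N\ln(1/\tau)\rceil$ steps of size $\tau/(6M^2)$.

For $1\le j\le q$, the block $R_j$ consists of $R_{j-1}$ followed by sweeps $i=1,\dots,\lceil\log_2(a_j/a_{j-1})\rceil$. Sweep $i$ runs through
\[
s=2^{i-1}a_{j-1},\ \dots,\ 2a_{j-1},\ a_{j-1}.
\]
For each such $s$ it repeats the following $N$ times: one step of size $s/C_0$, then $R_{j-1}$.

\paragraph{Silver blocks.} Define
\[
S_0=(R_q,\ a,\ R_q),\qquad S_{k+1}=\big(S_k,\ (\theta-2)\theta^ka,\ S_k\big).
\]

\paragraph{Full schedule.} Start with a warm-up of $\lceil a^{-9}\rceil$ steps of size $a^6$. Then, for $k=0,1,\dots,K:=\lceil\log_\theta(1/\epsilon)\rceil$, run $\lceil a^{-3}\rceil$ copies of $S_k$.

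\medskip
The idea is as follows. Inside the layer there is a position at which $F$ is tangent to the level set of $g$. The smallest steps drive the iterate to that position, and this is where the softness of the switch is used. A long step from there leaves the layer by an unknown amount $r$. The sweeps try all scales in increasing order, so the iterate returns after steps of total length about $r$. The return gains order $r^2$ in \eqref{eq:opt} and loses only about $r^3$. The remaining sweeps still have to be executed, because the schedule is fixed. Each of their steps is now tangential, so it causes only a quadratically smaller departure, which the next lower return block repairs.

\subsection{Optimality of the Exponent}
\begin{theorem}\label{thm:lower}
For every $p\in(0,p^\ast)$ there is $c_p>0$ with the following property. Let $\tau\in[0,1]$, $\beta\ge1$, and $\eta_1,\dots,\eta_T\ge0$ with $T\ge1$. If the last iterate of \eqref{eq:SSGM} is an $\epsilon$-solution on every instance in $\P(2)$, then $T\ge c_p\,\epsilon^{-p}$.
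\end{theorem}

The proof is a short reduction to the lower bounds for GD in \cite{yeliu,jeonghong}. Theorem~\ref{thm:main} does not depend on those results.

\section{Several Constraints Merged by a Maximum}\label{sec:max}
Let $0<\epsilon\le1/16$ and $\gamma=4\epsilon$. For $w=(x,y,z)\in\R^3$, consider
\begin{equation}\label{eq:lp}
f(w)=-x,\qquad g(w)=x+\max\{|y|+\gamma z,\ 2|y|-2\gamma z\},\qquad w_1=(0,0,1).
\end{equation}
Here $g$ is the maximum of four affine functions, and $w^\ast=0$ is optimal. The gradients, the initial distance, and the Slater margin are all of order one.

\begin{theorem}\label{thm:max}
On \eqref{eq:lp}, let $w_{t+1}=w_t-\eta_t(\sigma_tu_t+(1-\sigma_t)\nabla f(w_t))$, where $u_t$ is the gradient of any affine piece attaining $g(w_t)$, and where $\eta_t\ge0$ and $\sigma_t\in[0,1]$ are arbitrary. If $w_{T+1}$ is an $\epsilon$-solution, then $T\ge1/(192\epsilon^2)$.
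\end{theorem}

The theorem covers SGM and SSGM with any step size rule, including line searches and Polyak steps. Selecting the most violated constraint is itself a hard switch, and softening only the choice between $f$ and $g$ does not compensate for it.

\section{Conclusion}\label{sec:conclusion}
With one smooth constraint and nonzero gradients at the solution, explicit soft switching has the same optimal step size exponent as unconstrained GD. With four affine constraints merged by a maximum, step sizes cannot improve on $\epsilon^{-2}$.

Our schedule is designed to identify the exponent. Its constants and logarithmic factors are large, and we make no claim about its practical performance. We do not know whether the rate $\O(\epsilon^{-p^\ast})$ itself is attained, or whether the lower bounds on the gradient norms at $w^\ast$ can be dropped. It would also be interesting to know whether a separate soft switch for each constraint restores the silver exponent.

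\begin{thebibliography}{99}
\bibitem{xu} Y.~Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{prop:join}}
Put
\[
\gamma=\|\nabla\Phi(x)\|,\qquad H=\|\nabla\Phi(w)\|^2-\frac{E_2}{A_2^2},\qquad\Delta=\Phi(x)-\Phi(w),\qquad r=\|x-w\|.
\]
Inequality \eqref{eq:opt} for $v\to w$, followed by \eqref{eq:step}, gives for all $z\in\Omega$
\begin{equation}\label{eq:j0}
\|w-z\|^2+2A_2(\Phi(w)-\Phi(z))+A_2^2H\le\|x-z\|^2-2\alpha(\Phi(x)-\Phi(z))+\alpha^2\gamma^2 .
\end{equation}
The choices $z=x$ and $z=w$ yield
\begin{equation}\label{eq:j1}
A_2^2H\le2A_2\Delta-r^2+\alpha^2\gamma^2,\qquad A_2^2H\le r^2-2\alpha\Delta+\alpha^2\gamma^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:j2}
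A_2^2H\le(A_2-\alpha-t)\Delta+\big(\alpha^2+t(A_2+\alpha)\big)\gamma^2\qquad\forall t\in[0,A_2+\alpha].
\end{equation}
For $t=0$, this is the average of the two inequalities in \eqref{eq:j1}. Convexity gives $\Delta\le\gamma r$, and hence $r^2\ge2(A_2+\alpha)\Delta-(A_2+\alpha)^2\gamma^2$. Inserting this into the first inequality of \eqref{eq:j1} gives the case $t=A_2+\alpha$. Since \eqref{eq:j2} is affine in $t$, the claim follows.

Now take
\[
t=A_2-\alpha-\frac{2A_2^2}{A+A_2}=\frac{A_1A_2-\alpha A}{A+A_2},
\]
which is admissible by \eqref{eq:cond}. Then \eqref{eq:j2} becomes $(A+A_2)H\le2\Delta+(A_1-\alpha)\gamma^2$. Multiplying by $A-A_2=A_1+\alpha$, we get
\begin{equation}\label{eq:j3}
A^2H\le A_2^2H+2(A_1+\alpha)\Delta+(A_1^2-\alpha^2)\gamma^2 .
\end{equation}
Finally, adding \eqref{eq:opt} for $u\to x$ to \eqref{eq:j0} gives
\[
\|w-z\|^2+2A(\Phi(w)-\Phi(z))+A_2^2H+2(A_1+\alpha)\Delta+(A_1^2-\alpha^2)\gamma^2\le\|u-z\|^2+E_1 .
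\]
Together with \eqref{eq:j3} and the definition of $H$, this is the assertion. \qed

\section{Proof of Theorem \ref{thm:main}}
It suffices to treat $\epsilon\le\epsilon_0(M,p)$, since the schedule for $\epsilon_0$ also serves every larger $\epsilon$. All statements below are for sufficiently small $\epsilon$, uniformly over $\P(M)$. Positive constants $c,c',C$ and the constants in $\O(\cdot)$ depend only on $M$ and $p$, and may change between occurrences. The symbol $\tO(\cdot)$ also hides a power of $\log(1/\epsilon)$ whose exponent depends only on $q$. In particular, $\tO(a)\to0$ as $\epsilon\to0$.

\subsection{Dynamics near the Boundary}
Since $\nabla f(w^\ast)\ne0$, we have $g(w^\ast)=0$. Since $\nabla g(w^\ast)\neq0$, the KKT condition $\nabla f(w^\ast)=-\lambda\nabla g(w^\ast)$ holds, and $\lambda\in[M^{-2},M^2]$. Put
\[
\Gamma(w,w')=\|\nabla f(w)-\nabla f(w')\|+\|\nabla g(w)-\nabla g(w')\| .
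\]
By \eqref{eq:smooth},
\begin{equation}\label{eq:kkt}
f(w)-f^\ast+\lambda g(w)=D_f(w,w^\ast)+\lambda D_g(w,w^\ast)\ge c\,\Gamma(w,w^\ast)^2 .
\end{equation}
In particular, $f\ge f^\ast-\lambda\tau$ on $\Omega$, and $f^\ast-\lambda\tau\le\inf\Phi\le f^\ast$.

Let $\N=\{w:\Gamma(w,w^\ast)\le\sqrt a\}$. On $\N$, the vectors $\nabla f$, $\nabla g$, and $F$ have norm at most $2M$. Define there
\[
m=\langle\nabla g,\nabla g-\nabla f\rangle,\qquad\bar\nu=\frac{\|\nabla g\|^2}{m},\qquad\text{so that}\quad\langle\nabla g,F\rangle=m(\bar\nu-\nu).
\]
At $w^\ast$ we have $m\in[2M^{-2},2M^2]$ and $\bar\nu=1/(1+\lambda)$. Both quantities are smooth functions of the pair of gradients. Hence, for $w,w'\in\N$,
\begin{equation}\label{eq:nubar}
M^{-2}\le m(w)\le3M^2,\qquad c\le\bar\nu(w)\le1-c,\qquad|\bar\nu(w)-\bar\nu(w')|=\O(\Gamma(w,w')).
\end{equation}
A step of size $\eta$ from $w\in\N$ to $w^+$ satisfies
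\begin{equation}\label{eq:gstep}
g(w^+)=g(w)-\eta\,m(w)\big(\bar\nu(w)-\nu(w)\big)+\O(\eta^2).
\end{equation}

\begin{lemma}\label{lem:normal}
There are constants $C_0\ge1$, $C_1$, and $N$, depending only on $M$, such that the following holds for runs that stay in $\N$.
\begin{enumerate}
\item[(a)] Let $C_0\tau\le s\le a$. Steps of size at most $s/C_0$ do not increase $\max\{|g|,s\}$. If a run of such steps starts with $|g|\le2s$ and contains $N$ steps of size exactly $s/C_0$, then it ends with $|g|\le s$.
\item[(b)] A run of $\lceil N\ln(1/\tau)\rceil$ steps of size $\tau/(6M^2)$ that starts with $|g|\le C_0\tau$ ends with $|\nu-\bar\nu|\le C_1\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\eta\le a$. If $g(w)>\tau$, then $\nu=0$, and by \eqref{eq:nubar} and \eqref{eq:gstep} the step decreases $g$ by an amount in $[c\eta,C\eta]$. If $g(w)<0$, then $\nu=1$, and the step increases $g$ by such an amount. Otherwise $|g(w^+)|\le\tau+C\eta$. In all cases, with $C\ge1$,
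\[
|g(w^+)|\le\max\{|g(w)|-c\eta,\ C(\eta+\tau)\}.
\]
Take $C_0=2C$. Then $C(\eta+\tau)\le s$ for $\eta\le s/C_0$, and both claims follow if $N\ge C_0/c$.

(b) Let $e=g-\tau(1-\bar\nu/2)$, so that $\nu=\mathrm{Proj}_{[0,1]}(\bar\nu-2e/\tau)$. Initially $|e|\le(C_0+1)\tau$. As long as this bound holds, \eqref{eq:nubar} gives $\bar\nu-\nu=2\chi e/\tau$ for some $\chi\in[c,1]$. One step changes $\bar\nu$ by $\O(\tau)$. Thus \eqref{eq:gstep} gives
\[
e(w^+)=\Big(1-\frac{\chi\,m(w)}{3M^2}\Big)e(w)+\O(\tau^2),\qquad\text{so}\quad|e(w^+)|\le(1-c')|e(w)|+\O(\tau^2).
\]
The bound on $|e|$ is therefore preserved. For $N$ large enough, the run ends with $|e|=\O(\tau^2)$. It remains to note that $|\nu-\bar\nu|\le2|e|/\tau$.
\end{proof}

Call a point $w\in\N$ \emph{settled} if $|\nu(w)-\bar\nu(w)|\le C_1\tau$. There are numbers $\nu_\pm=1/(1+\lambda)\pm\O(\sqrt a)$ such that, at every settled point,
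\begin{equation}\label{eq:settled}
\begin{gathered}
\nu_-\le\nu\le\nu_+,\qquad\tau/2<g<\tau,\qquad\Phi-f=\O(\tau),\\
\|\nabla\Phi\|=\O(1),\qquad\langle\nabla g,\nabla\Phi\rangle=\O(\tau).
\end{gathered}
\end{equation}

\subsection{Returning to the Layer}
By induction on $j$, the block $R_j$ has $\tO(1)$ steps, each of size at most $a_j/C_0$. It is a sequence of copies of $R_0$ separated by single steps. We call the iterate at the end of a copy of $R_0$ a \emph{checkpoint}.

\begin{lemma}\label{lem:capture}
Suppose that $R_j$ starts at $v$ with $|g(v)|\le a_j$ and stays in $\N$. Then it reaches a settled checkpoint after steps of total length $\tO(|g(v)|+a_0)$.
\end{lemma}
\begin{proof}
For $j=0$, apply Lemma~\ref{lem:normal}(a) to each value of $s$ in turn, and then Lemma~\ref{lem:normal}(b). The length of $R_0$ is $\tO(a_0)$.

Let $j\ge1$ and $r=|g(v)|$. If $r\le a_{j-1}$, apply the induction hypothesis to the initial copy of $R_{j-1}$. Otherwise choose $i\geq 1$ with $2^{i-1}a_{j-1}<r\le2^ia_{j-1}$. All steps up to the end of sweep $i$ have size at most $2^{i-1}a_{j-1}/C_0$, so their total length is $\tO(r)$. By Lemma~\ref{lem:normal}(a), sweep $i$ starts with $|g|\le2^ia_{j-1}$, and each of its values of $s$ halves this bound. Its last copy of $R_{j-1}$ therefore starts with $|g|\le a_{j-1}$, and by induction it contains a settled checkpoint.
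\end{proof}

The next lemma shows that the error of such a return does not grow with the size of the departure.

\begin{lemma}\label{lem:unit}
Let $r=|g(v)|\le a$. Suppose that a run in $\N$ of length $\ell=\tO(r+a_0)$ leads from $v$ to a settled point $w$. Put $A=\sum_t\eta_t\nu(w_t)$, where the sum is over this run.
\begin{enumerate}
\item[(a)] The move $v\to w$ is optimistic with weight $A$ and error $\tO(a_0^3)$.
\item[(b)] Suppose also that $v=x-\alpha\nabla\Phi(x)$, where $x$ is settled and $ca_0\le\alpha\le a$. Then $x\to w$ is optimistic with weight $\alpha+A$ and relative error $\tO(a_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $P=\nabla\Phi(w)$ and $y=v-w=\sum_t\eta_tF(w_t)$. Every iterate of the run is within $\O(\ell)$ of $w$. We have $F(w_t)=\nabla h_t(w_t)$ for the convex $M$-smooth function $h_t=\nu(w_t)f+(1-\nu(w_t))g$. By \eqref{eq:smooth} and \eqref{eq:settled}, for $z\in\Omega$,
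\begin{align*}
\langle F(w_t),w-z\rangle&\ge h_t(w)-h_t(z)-\tfrac M2\|w-w_t\|^2\\
&\ge\nu(w_t)(\Phi(w)-\Phi(z))-\O(\ell^2+\tau).
\end{align*}
The second line uses $f(z)\le\Phi(z)$ and $g(z)<\tau$, so the error is uniform in $z$. Summing with weights $\eta_t$ gives
\begin{equation}\label{eq:u1}
\langle y,w-z\rangle\ge A(\Phi(w)-\Phi(z))-\O(\ell^3+\tau).
\end{equation}

Next we bound $\|y\|$ from below. Replacing all gradients by their values at $w$ gives $y=AP+\mu\nabla g(w)+\O(\ell^2)$ for a scalar $\mu=\O(\ell)$. By \eqref{eq:settled},
\begin{equation}\label{eq:u2}
\langle P,y\rangle=A\|P\|^2+\O(\ell^2+\tau).
\end{equation}
Moreover, $\langle\nabla g(w),y\rangle=g(v)-g(w)+\O(\ell^2)$, and so $\langle\nabla g(w),y-AP\rangle=g(v)+\O(\ell^2+\tau)$. It follows that $\|y-AP\|^2\ge cr^2-\O(\ell^4+\tau^2)$. With \eqref{eq:u2} and $A\le\ell$, we obtain
\[
\|y\|^2=\|y-AP\|^2+2A\langle P,y\rangle-A^2\|P\|^2\ge A^2\|P\|^2+cr^2-\O(\ell^3+\tau).
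\]
Now expand $\|v-z\|^2=\|w-z\|^2+2\langle y,w-z\rangle+\|y\|^2$ and use \eqref{eq:u1}. We have $\ell^3+\tau=\tO(r^3+a_0^3)$. Since $r\le a$, the term $\tO(r^3)$ is at most $cr^2/2$. Hence
\begin{equation}\label{eq:u3}
\|v-z\|^2\ge\|w-z\|^2+2A(\Phi(w)-\Phi(z))+A^2\|P\|^2+\frac c2r^2-\tO(a_0^3).
\end{equation}

(b) Put $Q=\nabla\Phi(x)$. Since $x$ and $w$ are settled, \eqref{eq:nubar} gives $\|P-Q\|=\O(\Gamma(x,w)+\tau)$. With $\psi$ as in the proof of Proposition~\ref{prop:field}, we have $\psi'(g(w))=1/\nu(w)-1\ge c$. Convexity of $\psi$ and \eqref{eq:smooth} then give
\[
D_\Phi(x,w)\ge D_f(x,w)+\psi'(g(w))D_g(x,w)\ge c'\|P-Q\|^2-\O(\tau^2).
\]
Use $x-w=\alpha Q+y$, the estimate \eqref{eq:u2}, and $\alpha\le a\le2c'$ to get
\begin{align*}
\Phi(x)-\Phi(w)&\ge\alpha\langle P,Q\rangle+A\|P\|^2+c'\|P-Q\|^2-\O(\ell^2+\tau)\\
&\ge\frac\alpha2\big(\|P\|^2+\|Q\|^2\big)+A\|P\|^2-\O(\ell^2+\tau).
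\end{align*}
Substituting this into \eqref{eq:step} yields
\[
\|x-z\|^2\ge\|v-z\|^2+2\alpha(\Phi(w)-\Phi(z))+(\alpha^2+2\alpha A)\|P\|^2-\tO(\alpha r^2+\alpha a_0^2).
\]
Add \eqref{eq:u3}. Its term $cr^2/2$ absorbs $\tO(\alpha r^2)$, because $\alpha\le a$. Thus $x\to w$ is optimistic with weight $\alpha+A$ and error $\tO(\alpha a_0^2+a_0^3)$. Since $\alpha\ge ca_0$, the relative error is $\tO(a_0)$.
\end{proof}

\subsection{The Silver Blocks}
Let $\ell_k$ be the length of $S_k$. We have $a\le\ell_0=\tO(a)$ and $\ell_{k+1}=2\ell_k+(\theta-2)\theta^ka$. Hence $a\le\ell_k\le\theta^k\ell_0$.

\begin{lemma}\label{lem:base}
There is $\zeta=\tO(a_0)$ with the following property. If $S_0$ starts at $v$ with $|g(v)|\le a$ and stays in $\N$, then it ends at a settled point $w$. Moreover, $v\to w$ is optimistic with weight in $[\nu_-a,\ell_0]$ and relative error at most $\zeta$.
\end{lemma}
\begin{proof}
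By Lemmas~\ref{lem:capture} and \ref{lem:unit}(a), the first copy of $R_q$ reaches a settled checkpoint by an optimistic move with error $\tO(a_0^3)$.

Let $x$ be any settled checkpoint other than the end of $S_0$. By construction, for some $j\in\{1,\dots,q\}$ the next step has size $\eta\in[a_0/C_0,a_j]$ and is followed by a complete copy of $R_{j-1}$. If this step belongs to a copy of $R_q$, then so does that copy of $R_{j-1}$. By \eqref{eq:gstep}, the step leads to a point with
\[
|g|=\O(\tau+a_j^2)\le a_{j-1}.
\]
By Lemmas~\ref{lem:capture} and \ref{lem:unit}(b), the copy of $R_{j-1}$ contains a settled checkpoint $x'$ such that $x\to x'$ is optimistic, with weight at least $\nu_-\eta\ge ca_0$ and relative error $\tO(a_0)$.

Repeating this argument produces a chain of $\tO(1)$ settled checkpoints. The chain passes through the end of the first $R_q$ and stops at the end of $S_0$. Join its moves from left to right by Proposition~\ref{prop:join} with $\alpha=0$. The total weight is $\sum_t\eta_t\nu(w_t)\le\ell_0$, and the middle step of $S_0$ contributes at least $\nu_-a$ to it. The first move contributes at most $\tO(a_0^3)/(ca_0)^2=\tO(a_0)$ to the relative error, and each later move contributes $\tO(a_0)$.
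\end{proof}

The next lemma also shows that the iterates stay in $\N$, which we have assumed so far.

\begin{lemma}\label{lem:silver}
Suppose that $S_k$ starts at $v$, and that there are $u\in\Omega$ and $\delta\ge2^k\ell_k\zeta$ with
\begin{equation}\label{eq:hyp}
\Phi(u)\le\inf\Phi+\delta,\qquad\|v-u\|^2+3\ell_k\delta\le a^{5/2}.
\end{equation}
Then $S_k$ ends at a settled point $w$, and $v\to w$ is optimistic with weight in $[\nu_-a\theta^k,\ell_k]$ and relative error at most $2^k\zeta$.
\end{lemma}
\begin{proof}
Let $k=0$. By \eqref{eq:hyp}, $f(u)-f^\ast\le\delta\le a^{3/2}$. Since also $g(u)<\tau$, inequality \eqref{eq:kkt} gives $|g(u)|=\O(a^{3/2})$ and $\Gamma(u,w^\ast)=\O(a^{3/4})$. As $\|v-u\|\le a^{5/4}$, we get $|g(v)|\le a$ and $\Gamma(v,w^\ast)=\O(a^{3/4})$. Steps taken from points of $\N$ move the iterate by at most $2M\ell_0=\tO(a)$ in total. By induction over the steps, every iterate has $\Gamma(\cdot,w^\ast)=\O(a^{3/4})$ and so lies in $\N$. Lemma~\ref{lem:base} now applies.

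Assume the lemma for $k$, and assume its hypotheses for $k+1$. The first copy of $S_k$ ends at a settled point $x$, with weight $A_1\in[\nu_-a\theta^k,\ell_k]$ and error $E_1\le2^k\zeta\ell_k^2\le\ell_k\delta$. The middle step has size $\eta=(\theta-2)\theta^ka$ and leads to $v'=x-\alpha\nabla\Phi(x)$, where $\alpha=\eta\nu(x)$. Since $\theta-2<\sqrt2-1$ and $\nu_+/\nu_-=1+\O(\sqrt a)$,
\begin{equation}\label{eq:alpha}
(\theta-2)\nu_-a\theta^k\le\alpha\le(\sqrt2-1)\nu_-a\theta^k .
\end{equation}
In particular $\alpha\le A_1$. Adding \eqref{eq:opt} for $v\to x$ and \eqref{eq:step}, both with $z=u$, therefore gives
\[
\|v'-u\|^2\le\|v-u\|^2+E_1+2(A_1+\alpha)\delta\le\|v-u\|^2+3(\ell_k+\eta)\delta .
\]
Since $\ell_{k+1}=2\ell_k+\eta$, the point $v'$ satisfies \eqref{eq:hyp} for $k$. So the second copy of $S_k$ ends at a settled point, with weight $A_2\in[\nu_-a\theta^k,\ell_k]$. By \eqref{eq:alpha}, condition \eqref{eq:cond} holds and $A_1+\alpha+A_2\in[\nu_-a\theta^{k+1},\ell_{k+1}]$. Proposition~\ref{prop:join} completes the induction.
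\end{proof}

\subsection{The Warm-up}
\begin{lemma}\label{lem:warm}
The warm-up ends at a point $v_0$ with $\|v_0-w^\ast\|\le2M$. Moreover, there is $u_0\in\Omega$ with $\Phi(u_0)\le f^\ast+\O(a^2)$ and $\|v_0-u_0\|^2=\O(a^3)$.
\end{lemma}
\begin{proof}
Let $\eta=a^6$ and $T_0=\lceil a^{-9}\rceil$. For every $z\in\R^d$,
\begin{align}
\|w_{t+1}-z\|^2&=\|w_t-z\|^2-2\eta\langle F(w_t),w_t-z\rangle+\eta^2\|F(w_t)\|^2,\label{eq:w1}\\
\langle F(w),w-z\rangle&\ge\nu(w)(f(w)-f(z))-(1-\nu(w))g(z).\label{eq:w2}
\end{align}
The second line uses convexity and the fact that $g(w)>0$ whenever $\nu(w)<1$. By \eqref{eq:kkt}, we also have $\nu(w)(f(w)-f^\ast)\ge-\lambda\tau$ for all $w$.

Take $z=w^\ast$. While the iterates are within $2M$ of $w^\ast$, we have $\|F\|=\O(1)$, and the squared distance to $w^\ast$ grows in total by at most $\O(T_0\eta\tau+T_0\eta^2)=\O(a^3)$. So all warm-up iterates stay within $2M$ of $w^\ast$.

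Now take $z=w^\ast-a^2\nabla g(w^\ast)/\|\nabla g(w^\ast)\|$. It satisfies $g(z)\le-a^2/(2M)$ and $f(z)\le f^\ast+2Ma^2$. Summing \eqref{eq:w1} shows that some iterate $w$ has $\langle F(w),w-z\rangle\le\O(1/(T_0\eta))=\O(a^3)$. By \eqref{eq:w2},
\[
\nu(w)(f(w)-f^\ast)-2Ma^2\nu(w)+(1-\nu(w))\frac{a^2}{2M}\le\O(a^3).
\]
The first term is at least $-\lambda\tau$, so this forces $\nu(w)\ge c$. The same inequality then gives $f(w)-f^\ast\le\O(a^2)$. Hence $w\in\Omega$ and $\Phi(w)\le f^\ast+\O(a^2)$.

Let $u_0$ minimize $\Phi$ among the warm-up iterates in $\Omega$. Every warm-up iterate satisfies $\langle F(w_t),w_t-u_0\rangle\ge0$. Inside $\Omega$ this follows from $F=\nu\nabla\Phi$, and outside $\Omega$ from $F=\nabla g$ and $g(w_t)>g(u_0)$. Summing \eqref{eq:w1} with $z=u_0$, from $u_0$ onward, gives $\|v_0-u_0\|^2=\O(T_0\eta^2)=\O(a^3)$.
\end{proof}

\subsection{Completing the Proof}
Recall that $\kappa\le1/20$ and $2^K\le\theta^K\le\theta/\epsilon$. After the warm-up, the schedule therefore contains at most $\epsilon^{-2}$ copies of $S_0$ and has length at most $\epsilon^{-2}$. Also $\zeta\le\epsilon^9$. Call the $\lceil a^{-3}\rceil$ copies of $S_k$ in the full schedule the blocks of \emph{stage} $k$.

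We show by induction that Lemma~\ref{lem:silver} applies to every block of stage $k$ with $\delta=\delta_k:=C_2a^2\theta^{-k}$, for a suitable constant $C_2$. For any fixed $C_2$, we have
\[
3\ell_k\delta_k=\tO(a^3),\qquad 2^k\ell_k\zeta\le\epsilon^5\le\delta_k .
\]
So it suffices to find, for the starting point $v$ of each block, a point $u$ with $\Phi(u)\le\inf\Phi+\delta_k$ and $\|v-u\|^2=\O(a^3)$. For the first block, take $u=u_0$ from Lemma~\ref{lem:warm}.

Suppose that at least one block has been completed, that the lemma applied to all completed blocks, and that the last one ended at $w$. By Proposition~\ref{prop:join} with $\alpha=0$, the move $v_0\to w$ is optimistic. Its weight $A$ is the sum of the weights of these blocks, and its error is at most $\epsilon^{-2}\zeta A^2\le\epsilon^3$. Take $z=u_0$ and $z=w^\ast$ in \eqref{eq:opt}, and use $A\ge\nu_-a$. This gives
\begin{equation}\label{eq:gap}
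\Phi(w)-f^\ast\le C\min\{a^2,\ 1/A\},
\end{equation}
where $C$ does not depend on $C_2$ or on the number of blocks. If the next block belongs to a stage $k\ge1$, then stage $k-1$ is complete, and $A\ge\nu_-a^{-2}\theta^{k-1}$. Since $f^\ast-\inf\Phi\le\lambda\tau\le a^2\theta^{-K}$, inequality \eqref{eq:gap} yields $\Phi(w)\le\inf\Phi+\delta_k$ in every stage, once $C_2$ is large enough. We may thus take $u=v=w$, and the induction is complete.

At the end of the schedule, $A\ge\nu_-a^{-2}\theta^K\ge\nu_-a^{-2}/\epsilon$. By \eqref{eq:gap}, the last iterate satisfies
\[
f(w)-f^\ast\le\Phi(w)-f^\ast\le\O(a^2\epsilon)\le\epsilon,\qquad g(w)<\tau\le\epsilon .
\]
The block $S_k$ has $\tO(2^k)$ steps, so the number of iterations is
\[
\lceil a^{-9}\rceil+\tO\big(a^{-3}2^K\big)=\O(\epsilon^{-9/20})+\tO\big(\epsilon^{-3\kappa-\log_\theta2}\big)=\O(\epsilon^{-p}).
\]
\qed

\section{Proof of Theorem \ref{thm:lower}}
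We use the following consequence of the lower bounds in \cite{yeliu,jeonghong}. For every $r>\log_2\rho$ there is $c>0$ such that, for every $T\ge1$ and all step sizes $h_1,\dots,h_T\ge0$, there are a convex $1$-smooth function $\varphi$ on some Euclidean space and a point $y_1$ within distance $1$ of a minimizer $y^\ast$ for which the iteration $y_{t+1}=y_t-h_t\nabla\varphi(y_t)$ satisfies
\[
\varphi(y_{T+1})-\varphi(y^\ast)\ge cT^{-r}.
\]
Apply this with $r=1/p$ and $h_t=\eta_t/2$. For $w=(x,y)$ with $x\in\R$, let
\[
f(w)=\varphi(y)-x,\qquad g(w)=x,\qquad w_1=\Big(\tau-\frac1{2\beta},\ y_1\Big).
\]
Then $w^\ast=(0,y^\ast)$ is optimal, both gradients at $w^\ast$ have norm $1$, and the instance lies in $\P(2)$. At any point with $x=\tau-1/(2\beta)$, we have $\sigma=1/2$ and $F=(0,\nabla\varphi(y)/2)$. So the first coordinate never moves, and the second follows GD with steps $h_t$. If $w_{T+1}$ is an $\epsilon$-solution, then
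\[
cT^{-1/p}\le\varphi(y_{T+1})-\varphi(y^\ast)=f(w_{T+1})-f^\ast+g(w_{T+1})\le2\epsilon .
\]
\qed

\section{Proof of Theorem \ref{thm:max}}
Twice the first term of the maximum in \eqref{eq:lp} plus the second term equals $4|y|$. The maximum is therefore nonnegative, which confirms that $f^\ast=0$.

Let $V=z+\gamma|y|$, so that $V(w_1)=1$. Only $u_t$ moves the pair $(y,z)$. The move is $-\alpha(s,\gamma)$ if $u_t$ comes from the first term, and $-\alpha(s,-\gamma)$ if it comes from the second, for some $\alpha\ge0$ and $s\in\{-1,1\}$.

In the second case, $z$ increases by $\gamma\alpha$ and $|y|$ decreases by at most $\alpha$. So $V$ does not decrease.

In the first case, the first term attains the maximum, which means that $|y|\le3\gamma z$. The new value of $|y|$ is at least $\alpha-|y|$, and hence
\[
V^+\ge z-\gamma\alpha+\gamma(\alpha-|y|)=V-2\gamma|y|\ge V-6\gamma^2z\ge(1-6\gamma^2)V .
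\]
It follows that $V(w_{T+1})\ge(1-6\gamma^2)^T\ge1-6\gamma^2T$.

An $\epsilon$-solution satisfies $\gamma V\le|y|+\gamma z\le f+g\le2\epsilon$, that is, $V\le1/2$. Therefore $T\ge1/(12\gamma^2)=1/(192\epsilon^2)$. \qed

\end{document}
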